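# Convexity of Gain-Constrained Controller Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a subspace of controllers, convexity of the set of Youla parameters is governed by quadratic invariance. We consider bounded sets of controllers that contain zero, such as those defined by gain limits. We ask which of them have a convex set of Youla parameters for *every* plant with which they form a uniformly well-posed loop. Hilbert space operator balls are classically known to have this property, and we prove three converses. On Banach spaces of real dimension at least two, a strongly closed set with nonempty interior has the property only if both spaces are isomorphic to Hilbert spaces and the set is an operator ball. Among compact sets of matrices, the only examples are matrix balls and, over the reals, convex sets of matrices of rank at most one. For stable LTI controllers and plants, the property forces the frequency responses to fill out a matrix ball at almost every frequency. This condition is also sufficient when the constraint is imposed frequency by frequency.

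## 1 Introduction

Suppose a linear plant with blocks $P_{11},P_{12},P_{21}$ and $G=P_{22}$ is to be controlled by some $K$ from a prescribed set $S$. The achievable closed-loop maps form the set $C=P_{11}-P_{12}h_G(S)P_{21}$, where

$$h_G(K)=-K(I-GK)^{-1}$$

is the Youla parameter of $K$. Convexity of $h_G(S)$ implies convexity of $C$. The two are equivalent when $P_{12}$ has a left inverse and $P_{21}$ has a right inverse.

Lessard and Lall [7] showed that for a closed subspace $S$, under well-posedness assumptions, $h_G(S)$ is convex exactly when $S$ is quadratically invariant under $G$. Their argument rescales elements of $S$ by arbitrarily large factors, so it does not apply to bounded sets. Such sets behave differently. If $S$ is the unit ball of the spectral norm, then $h_G(S)$ is convex whenever $\|G\|<1$, with no algebraic relation between $G$ and $S$.

Which other bounded constraints are convex regardless of the plant? Natural candidates include limits on peak-to-peak gain, on individual entries, or on the Frobenius norm. Our contributions, all for bounded sets containing zero, are the following.

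1. If the signal spaces are Banach spaces of real dimension at least two, and $S$ is strongly closed with nonempty interior, then $h_G(S)$ is convex for all uniformly well-posed $G$ if and only if $S$ is an operator ball for some equivalent Hilbert norms. No smoothness or symmetry is assumed.
2. We classify all compact sets of real or complex matrices with this property, with or without interior.
3. For stable LTI systems, we show that the property requires a matrix ball at almost every frequency. For constraints imposed frequency by frequency, this is a complete characterization.

Section 2 fixes notation and recalls the classical sufficient condition. Section 3 contains the converses, Section 4 gives examples, and Section 5 describes what remains open.

### 1.1 Prior work

Quadratic invariance is due to Rotkowitz and Lall [10]. Its necessity for convexity was proved in [7], and an algebraic treatment appears in [8]. More recently, Lee [6] characterized the linear constraints on a controller realization that remain convex, for all plants, under a standard LMI change of variables. All of these characterizations concern linear constraints.

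That linear fractional maps carry operator balls to convex sets is part of the theory of Krein and Shmul'yan [5]; see also Khatskevich and Shulman [3]. Scruggs [11] uses convexity of a passivity constraint in the Youla parameter for $\mathcal H_2$ synthesis. These are sufficient conditions. To our knowledge, the converse has not been studied.

In geometric terms, $h_G$ is a change of affine chart on a Grassmannian. Van Limbeek and Zimmer [12] point out that such changes can destroy convexity. They show that a bounded convex domain of $p\times p$ matrices, $p>1$, with a cocompact discrete group of projective automorphisms is equivalent to the matrix ball. Our results assume no automorphisms.

Two ingredients of our proofs are borrowed. The first is the rank-one construction from the converse of the small gain theorem [13]. The second is the principle that a subset of projective space meeting each line in a connected set is, apart from convex bodies and their complements, essentially bounded by a quadric. In dimension three this goes back to Kneser [4] and Marchaud [9]; see [2] for related notions of convexity. Lemma 6 is a version of that principle, proved here in the form we need. The complex one-column case of Theorem 10 is close to the theorem of Arocha, Bracho and Montejano [1] that a convex body whose complex line sections are discs is an ellipsoid.

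## 2 Preliminaries

The scalar field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\operatorname{cl}$ denotes closure. If $Q=h_G(K)$, then $I-GQ=(I-GK)^{-1}$ and $h_G(Q)=K$.

We will use the following *continuation argument*. Let $T_t$, $0\le t\le1$, be a line segment in a Banach algebra with $T_0$ invertible. Suppose a single constant bounds $\|T_t^{-1}\|$ whenever this inverse exists. Then every $T_t$ is invertible, because a Neumann series advances $t$ by a fixed step.

#### Banach spaces

Let $\mathcal Y$ and $\mathcal U$ be Banach spaces, and let $S\subseteq\mathcal L(\mathcal Y,\mathcal U)$ be nonempty and bounded. Interiors refer to the norm topology. *Strongly closed* means closed in the strong operator topology.

**Definition 1.** A plant $G\in\mathcal L(\mathcal U,\mathcal Y)$ is ***admissible*** for $S$ if $I-GK$ is invertible for all $K\in S$ and these inverses are uniformly bounded.

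The admissible plants form an open set $A(S)$ containing $0$. We write $A_0(S)$ for its connected component containing $0$. The usual loop shift allows us to translate $S$.

**Lemma 2.** *Suppose $0\in S$, and let $S'=S-K_c$ for some $K_c\in\mathcal L(\mathcal Y,\mathcal U)$. If $h_G(S)$ is convex for all $G\in A(S)$, then $h_{G'}(S')$ is convex for all $G'\in A(S')$. The same holds with $A_0$ in place of $A$.*

**Proof.** Let $G'\in A(S')$. Since $-K_c\in S'$, both $I+G'K_c$ and $I+K_cG'$ are invertible. Put $G=(I+G'K_c)^{-1}G'$. For $K=K_c+K'$ we have

$$
\begin{aligned}
I-GK&=(I+G'K_c)^{-1}(I-G'K'),\\
h_G(K)&=\big[(I+K_cG')h_{G'}(K')-K_c\big](I+G'K_c).
\end{aligned}
$$

Thus $G\in A(S)$, and an invertible affine map carries $h_{G'}(S')$ onto $h_G(S)$. The map $G'\mapsto G$ is continuous and fixes $0$, so it sends $A_0(S')$ into $A_0(S)$. ∎

#### Stable systems

Let $\mathcal H_\infty$ denote the bounded holomorphic matrix functions on the unit disc with real Taylor coefficients. These are the stable causal LTI systems in discrete time, and also in continuous time after a bilinear change of variable. Admissibility is defined as above, with plants and inverses in $\mathcal H_\infty$.

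Given a nonempty bounded set $S\subseteq\mathcal H_\infty^{m\times p}$, choose a sequence $K_n\in S$ that is dense in $S$ for the $L_2$ norm on the unit circle. The ***value sets*** of $S$ are

$$S(\zeta)=\operatorname{cl}\{K_n(\zeta)\mid n\ge1\}\subseteq\mathbb C^{m\times p},\qquad|\zeta|=1.$$

By conjugate symmetry, it suffices to consider the open upper semicircle $\mathbb T_+$. We need three facts.

* **(V1)** Each $K\in S$ satisfies $K(\zeta)\in S(\zeta)$ almost everywhere, since an $L_2$-convergent sequence has an almost everywhere convergent subsequence. Hence the value sets are independent of the sequence, up to null sets. Applying this to midpoints of the $K_n$ shows that a convex $S$ has convex value sets almost everywhere.

* **(V2)** The map $\zeta\mapsto S(\zeta)$ is the pointwise limit of $\{K_1(\zeta),\dots,K_n(\zeta)\}$ in the Hausdorff metric. It is therefore a measurable map into a separable metric space, so $S(\zeta)$ lies in its essential range for almost every $\zeta$.

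* **(V3)** If $G$ is admissible, then $G(\zeta)\in A(S(\zeta))$ almost everywhere, and the value sets of $h_G(S)$ are $h_{G(\zeta)}(S(\zeta))$. Indeed, the uniform bound on the inverses passes to closures. Also, $h_G(K_n)$ is $L_2$-dense in $h_G(S)$, because
$$h_G(K')-h_G(K)=(I-KG)^{-1}(K-K')(I-GK')^{-1}.$$

#### Operator balls

**Definition 3.** Suppose $\mathcal Y$ and $\mathcal U$ carry Hilbert norms $|\cdot|$ equivalent to their given norms, and let $\mathcal B$ be the set of $K$ with $|Ky|\le|y|$ for all $y$. Any translate $K_c+\mathcal B$ is an ***operator ball***. A ***matrix ball*** is a set $\{K_c+L\Delta R\mid\|\Delta\|\le1\}$, where $\|\cdot\|$ is the spectral norm and the matrices $L,R$ may be singular.

In finite dimensions, the operator balls are the matrix balls with nonempty interior. They are the solution sets of inequalities

$$(K-K_c)^*W_1(K-K_c)\preceq W_2,\qquad W_1,W_2\succ0.\tag{1}$$

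**Theorem 4** (classical; see [3, 5])**.** *If $S$ is an operator ball, then $h_G(S)$ is convex for all $G\in A(S)$.*

**Proof.** By Lemma 2 it suffices to treat $S=\mathcal B$. An admissible $G$ is a contraction. Otherwise $|Gu|>|u|$ for some $u$, a rank-one $K\in\mathcal B$ satisfies $KGu=u$, and $I-GK$ annihilates $Gu$. Hence $|u|^2-|x-Gu|^2$ is convex in $u$, and

$$\Gamma=\{Q\mid |Qx|\le|x-GQx|\text{ for all }x\}$$

is a convex set containing $h_G(\mathcal B)$. If $Q\in\Gamma$, then $tQ\in\Gamma$ for $t\in[0,1]$, which gives $|x|\le2|x-tGQx|$. By continuation, $I-GQ$ is invertible, and then $h_G(Q)\in\mathcal B$. So $\Gamma=h_G(\mathcal B)$. ∎

## 3 Main results

We study $S$ through the input-output pairs that its members can produce. These pairs will form a set of the following kind.

**Definition 5.** A subset $X$ of a real vector space is ***projectively convex*** if it is closed under multiplication by real scalars, and it contains the segment $[a,b]$ whenever $a,b\in X$ and $a-b\notin X$.

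A closed projectively convex set obeys the following rule.

> **(R)** Suppose $a,b\in X$ and $a-sb\notin X$ for some $s>0$. Then $a+tb\in X$ for all $t\ge0$. If also $a\in\operatorname{int}X$, then $a+tb\in\operatorname{int}X$.

The first claim follows by rescaling the points of $[a,sb]$. The second follows by applying the first to all points near $a$. We also need a standard fact about real quadratic forms.

> **(F)** Suppose $q$ is indefinite, $q'\ge0$ wherever $q>0$, and $q'\le0$ wherever $q<0$. Then $q'=cq$ for some $c\ge0$.

To see this, fix $e$ with $q(e)>0$ and put $c=q'(e)/q(e)$. If $q(w)<0$, then $t\mapsto q(w+te)$ has two simple roots, and $q'(w+te)$ vanishes at both. Hence $q'(w)=cq(w)$. Applying this to $w+sx$ for small $s$ gives $q'(x)=cq(x)$ for every $x$.

**Lemma 6.** *Let $X$ be a projectively convex subset of a finite-dimensional real space $V$, with $X=\operatorname{cl}\operatorname{int}X$. Suppose that*

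* *(a) each of $\operatorname{int}X$ and $V\setminus X$ contains all nonzero points of some two-dimensional subspace;*
* *(b) there are $v\in X$ and a linear functional $\xi\ne0$ with $\xi(v)=0$ such that, whenever $\xi(x)>0$, we have $v+sx\in\operatorname{int}X$ and $v-sx\notin X$ for all small $s>0$.*

*Then $X=\{q\ge0\}$ for an indefinite quadratic form $q$.*

**Proof.** Let $H=\ker\xi$ and $E=\{\xi=1\}$.

*Step 1: $X\cap E$ is an epigraph.* Let $x\in E$. By (b), $x+\tau v$ lies in $\operatorname{int}X$ for large positive $\tau$, and outside $X$ for large negative $\tau$. By (R), the set of $\tau$ with $x+\tau v\in X$ is a half-line $[f(x),\infty)$. Thus

$$f(x+\tau v)=f(x)-\tau,\qquad X\cap E=\{f\le0\}.$$

We claim that $E\cap\operatorname{int}X=\{f<0\}$. Clearly $f<0$ at interior points. Conversely, suppose $f(x)<0$. Put $b=x+f(x)v$, and choose $\tau>0$ so that $a=x+\tau v$ is interior. The point $2b-a=b-(\tau-f(x))v$ lies outside $X$, and $x$ lies strictly between $a$ and $b$. So (R) shows that $x$ is interior.

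It follows that each set $\{f\le\tau\}$ is closed and each set $\{f<\tau\}$ is open. Hence $f$ is continuous.

*Step 2: in each direction, $f$ is convex or concave.* Let $H_+$ be the set of $d\in H$ for which $t\mapsto f(x+td)$ is convex for every $x\in E$. Define $H_-$ in the same way using concavity. Both sets are closed and symmetric about $0$.

Suppose $d\notin H_+$. Then there are $x,\alpha,\beta$ and $t_1<t_0<t_2$ such that $f(x+td)-\alpha t-\beta$ is negative at $t_1,t_2$ and positive at $t_0$. The points

$$a_i=x+\beta v+t_i(d+\alpha v)$$

satisfy $a_1,a_2\in\operatorname{int}X$ and $a_0\notin X$. Rule (R), with $a=a_2$ and $b=-a_1$, gives $a_2-a_1\in\operatorname{int}X$. So $d+\alpha v\in\operatorname{int}X$.

Suppose $d\notin H_-$. The same construction, with some slope $\alpha'$, gives $a_0\in X$ and $a_1,a_2\notin X$. Rule (R), with $a=a_0$, then forces $d+\alpha'v\notin X$.

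If both cases occurred, we would have $e\in H\setminus X$ and $\gamma\in\mathbb R$ with $e+\gamma v\in\operatorname{int}X$. For $x\in E$ and large $|t|$, this gives

$$f(x+te)>0>f(x+te+t\gamma v)=f(x+te)-t\gamma.$$

Then $t\gamma>0$ for both signs of $t$, which is impossible. Therefore $H=H_+\cup H_-$.

*Step 3: $f$ is a polynomial.* By (a), there exist $e\in H\setminus X$ and $e'\in H\cap\operatorname{int}X$. Choose $x$ with $f(x)=0$. For large $|t|$ we have $f(x+te)>0$ and $f(x+te')<0$. So $e\notin H_-$ and $e'\notin H_+$.

Thus $H\setminus H_+$ and $H\setminus H_-$ are disjoint, nonempty, symmetric, and open in $H$. Suppose $H_+\cap H_-$ were contained in a linear hyperplane of $H$. Each complementary open half-space, being connected, would lie in one of these two sets. By symmetry, both would lie in the same one. The other set would then be contained in the hyperplane, which is impossible.

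So $H_+\cap H_-$ contains a basis of $H$. In the corresponding coordinates, $f$ is affine in each variable separately, and is therefore a polynomial.

*Step 4: $f$ is quadratic.* Let $\Phi_x$ be the Hessian form of $f$ at $x$. It is nonnegative on $H_+$ and nonpositive on $H_-$. The polynomials $x\mapsto\Phi_x(e)$ and $x\mapsto\Phi_x(e')$ are nonzero, so $\Phi=\Phi_{x_0}$ is indefinite for some $x_0$. By (F), $\Phi_x=c(x)\Phi$ for a polynomial $c$. Symmetry of third derivatives gives

$$Dc(x)[d_1]\,\Phi(d_2,\cdot)=Dc(x)[d_2]\,\Phi(d_1,\cdot)\qquad(d_1,d_2\in H).$$

Since $\Phi$ has rank at least two, $Dc=0$. Thus $f$ has degree two.

Consequently, $q(x)=-\xi(x)^2f(x/\xi(x))$ extends to an indefinite quadratic form on $V$, and $X$ agrees with $\{q\ge0\}$ outside $H$. Both sets are the closures of their interiors, so they are equal. ∎

### 3.1 Banach space results

We first examine the response to a single signal $x\in\mathcal Y$. This corresponds to a plant whose disturbance space is one-dimensional.

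**Theorem 7.** *Suppose $\mathcal Y$ and $\mathcal U$ are Banach spaces, each of real dimension at least two. Suppose $S\subseteq\mathcal L(\mathcal Y,\mathcal U)$ is bounded and convex, with $0\in\operatorname{int}S$. The following are equivalent.*

* *(i) $\operatorname{cl}(h_G(S)x)$ is convex for all $x\in\mathcal Y$ and $G\in A(S)$.*
* *(ii) The same holds for all $x\in\mathcal Y$ and all $G\in A_0(S)$ of rank at most one.*
* *(iii) There is an operator ball $K_c+\mathcal B$ with $\operatorname{cl}(Sy)=(K_c+\mathcal B)y$ for all $y\in\mathcal Y$.*

**Proof.** Let $X=\{(y,u)\mid u\in\operatorname{cl}(Sy)\}$. Since $S$ is bounded, $X$ is the closure of the union of the graphs of its members. For admissible $G$, the isomorphism $(y,u)\mapsto(y-Gu,u)$ sends the graph of $K$ onto the graph of $-h_G(K)$. As $h_G(S)$ is also bounded,

$$-\operatorname{cl}(h_G(S)x)=\{u\mid(x+Gu,u)\in X\}.\tag{2}$$

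Assume (iii). Then $X=\{q\ge0\}$, where $q(y,u)=|y|^2-|u-K_cy|^2$. Setting $x=0$ in (2) shows that $q(Gu,u)<0$ for $u\ne0$. So $q(x+Gu,u)$ is concave in $u$, and (i) follows. Clearly (i) implies (ii). We now assume (ii) and prove (iii).

*The set $X$ is projectively convex.* It is closed under scalar multiplication. Suppose $a,b\in X$ and $a-b=(y_0,u_0)\notin X$. The Hahn–Banach theorem gives a functional $\ell$ with

$$\operatorname{Re}\ell(u_0)>\sup_{K\in S}\operatorname{Re}\ell(Ky_0)\ge0.$$

Define $Gu=\ell(u)y_0/\ell(u_0)$. For $t\in[0,1]$ and $K\in S$, the operator $T=tGK$ has rank at most one, and its trace $t\ell(Ky_0)/\ell(u_0)$ is bounded away from $1$. Since $(I-T)^{-1}=I+T/(1-\operatorname{tr}T)$, each $tG$ is admissible. Hence $G\in A_0(S)$.

Because $Gu_0=y_0$, both $a$ and $b$ have the form $(x+Gu,u)$ with the same $x$. By (ii) and (2), $[a,b]\subseteq X$.

*The set $X$ is quadratic.* Choose $0<r_1\le r_2$ so that $S$ lies between the closed norm balls of radii $r_1$ and $r_2$ about $0$. Using rank-one operators, we see that $Sy$ lies between the balls of radii $r_1\|y\|$ and $r_2\|y\|$.

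For $y\ne0$, let $\rho(y,\cdot)$ be the Minkowski functional of $\operatorname{cl}(Sy)$. Then $X\setminus\{0\}=\{\rho\le1\}$, and

$$\rho(ty,tu)=\rho(y,u),\qquad\rho(y,tu)=t\rho(y,u)\qquad(t>0).\tag{3}$$

The function $\rho$ is locally Lipschitz. Indeed, it is Lipschitz in $u$ with constant $1/(r_1\|y\|)$, and

$$\operatorname{cl}(Sy')\subseteq\Big(1+\frac{r_2\|y-y'\|}{r_1\|y\|}\Big)\operatorname{cl}(Sy).$$

Let $V=\mathcal Y'\oplus\mathcal U'$, where $\mathcal Y'\subseteq\mathcal Y$ and $\mathcal U'\subseteq\mathcal U$ are real subspaces of finite dimension at least two. We apply Lemma 6 to $X\cap V$. The open set $\{\rho<1\}\cap V$ is dense in $X\cap V$, and hypothesis (a) is supplied by $\mathcal Y'$ and $\mathcal U'$.

By Rademacher's theorem, $\rho|_V$ is differentiable at some $v=(y,u)$ with $y,u\ne0$. By (3), we may rescale $u$ so that $\rho(v)=1$. The functional $\xi=-D(\rho|_V)(v)$ satisfies $\xi(v)=0$ and $\xi(0,u)=-1$, so (b) holds. Hence $X\cap V=\{q_V\ge0\}$.

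Fix $u_1\ne0$, consider only spaces $V$ containing $(0,u_1)$, and normalize $q_V(0,u_1)=-1$. By (F), these forms are compatible under inclusion. They define a quadratic form $q$ on $\mathcal Y\oplus\mathcal U$ with $X=\{q\ge0\}$. If $\mathbb F=\mathbb C$, then $iX=X$, so (F) gives $q(iz)=cq(z)$ with $c\ge0$ and $c^2=1$. In that case $q$ is Hermitian.

*The form $q$ defines an operator ball.* Write

$$q(y,u)=q_1(y)+2\operatorname{Re}\beta(y,u)-q_2(u),$$

where $q_2(u)>0$ for $u\ne0$. For unit vectors $y$ and $u$, the polynomial $t\mapsto q(y,tu)$ has one root in $[r_1,r_2]$ and one in $[-r_2,-r_1]$. The product and sum of these roots give

$$r_1^2\le q_1(y)/q_2(u)\le r_2^2,\qquad|2\operatorname{Re}\beta(y,u)|\le r_2\,q_2(u).$$

Fixing each variable in turn shows that $q_1^{1/2}$ and $q_2^{1/2}$ are equivalent to the given norms. It follows that $\beta$ is bounded.

Give $\mathcal U$ the Hilbert norm $|u|=q_2(u)^{1/2}$. Then $\beta(y,u)=\langle K_cy,u\rangle$ for a bounded operator $K_c$. With the equivalent Hilbert norm defined by $|y|^2=q_1(y)+|K_cy|^2$, we obtain $q(y,u)=|y|^2-|u-K_cy|^2$. This is (iii). ∎

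Theorem 7 identifies what $S$ can do to one signal at a time, which does not determine $S$. Convexity of the whole set $h_G(S)$ lets us combine these separate actions in a single controller.

**Theorem 8.** *Suppose $\mathcal Y$ and $\mathcal U$ are Banach spaces, each of real dimension at least two. Suppose $S\subseteq\mathcal L(\mathcal Y,\mathcal U)$ is bounded and strongly closed, contains $0$, and has nonempty interior. The following are equivalent.*

* *(i) $h_G(S)$ is convex for all $G\in A(S)$.*
* *(ii) $h_G(S)$ is convex for all $G\in A_0(S)$.*
* *(iii) Both spaces admit equivalent Hilbert norms for which $S$ is an operator ball.*

**Proof.** Theorem 4 gives (iii) $\Rightarrow$ (i), and (i) $\Rightarrow$ (ii) is trivial. Assume (ii). Taking $G=0$ shows that $S$ is convex. By Lemma 2, we may translate an interior point to $0$. We then apply Theorem 7 and translate once more, by $-K_c$. The resulting set, still called $S$, satisfies (ii) and

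$$S\subseteq\mathcal B,\qquad\operatorname{cl}(Sy)=\mathcal By\quad\text{for all }y.$$

We use the Hilbert norms from here on. Every strict contraction belongs to $A_0(S)$.

Let $Y:\mathbb F^n\to\mathcal Y$ and $U:\mathbb F^n\to\mathcal U$ be linear isometries. Put $\Sigma=\operatorname{cl}(U^*SY)$, a compact set of $n\times n$ contractions. We claim that $I\in\Sigma$.

For $0<\theta<1$, the plant $G=\theta YU^*$ satisfies

$$(I-\theta U^*KY)^{-1}=I-\theta U^*h_G(K)Y.$$

Hence $\{(I-\theta T)^{-1}\mid T\in\Sigma\}$ is convex.

Let $e_1,\dots,e_n$ be the standard basis. Since $Ue_i\in\operatorname{cl}(SYe_i)$, some $T_i\in\Sigma$ fixes $e_i$. As $T_i$ is a contraction, $T_i^*$ also fixes $e_i$, so $T_i$ is block diagonal with respect to $\mathbb Fe_i\oplus e_i^\perp$. On the second block, $(I-\theta T_i)^{-1}$ has positive Hermitian part. Writing $\operatorname{Re}$ for the Hermitian part, we get

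$$\operatorname{Re}(I-\theta T_i)^{-1}\succeq\frac{e_ie_i^*}{1-\theta}.$$

Averaging these inverses produces $T\in\Sigma$ with

$$\operatorname{Re}(I-\theta T)^{-1}\succeq\frac{I}{n(1-\theta)},\qquad\text{and hence}\qquad\|I-\theta T\|\le n(1-\theta).$$

Letting $\theta\to1$ proves the claim.

Every strongly continuous real-linear functional on $\mathcal L(\mathcal Y,\mathcal U)$ is the real part of a trace against a finite-rank operator. By the singular value decomposition, it has the form

$$K\mapsto\sum_i\sigma_i\operatorname{Re}(U^*KY)_{ii}$$

with $\sigma_i\ge0$ and isometries $Y,U$. By the claim, its suprema over $S$ and $\mathcal B$ both equal $\sum_i\sigma_i$. Since $S$ is convex and strongly closed, the separation theorem gives $S=\mathcal B$. ∎

For induced norms, this becomes an isometric characterization of Hilbert space.

**Corollary 9.** *Suppose $\mathcal Y$ and $\mathcal U$ are Banach spaces, each of real dimension at least two, and let $S=\{K\mid\|K\|\le1\}$. Then $h_G(S)$ is convex for all $\|G\|<1$ if and only if the given norms on both spaces come from inner products.*

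**Proof.** Every $G$ with $\|G\|<1$ is admissible, and the rank-one argument in Theorem 4 excludes $\|G\|>1$. Since $A(S)$ is open, it is the open unit ball. Sufficiency now follows from Theorem 4.

For necessity, Theorem 8 gives $S=K_c+\mathcal B$, and the symmetry of $S$ forces $K_c=0$. Computing $Sy$ in two ways shows that $\|u\|\le\|y\|$ if and only if $|u|\le|y|$. So each given norm is a multiple of the corresponding Hilbert norm. ∎

### 3.2 Matrix results

In finite dimensions we can remove the assumptions on the interior and on the dimension. Quadratic invariance reappears here, as a condition on the span of $S$.

**Theorem 10.** *Suppose $S\subseteq\mathbb F^{m\times p}$ is compact and contains $0$. The following are equivalent.*

* *(i) $h_G(S)$ is convex for all $G\in A(S)$.*
* *(ii) $h_G(S)$ is convex for all $G\in A_0(S)$.*
* *(iii) $S$ is a matrix ball, or $\mathbb F=\mathbb R$ and $S$ is a convex set of matrices of rank at most one.*

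**Proof.** We may assume $S\ne\{0\}$. First note that if $S=LS_0R$, with $L$ injective and $R$ surjective, then

$$\det(I-GLKR)=\det(I-RGLK),\qquad h_G(LKR)=L\,h_{RGL}(K)\,R.$$

The map $G\mapsto RGL$ has a linear right inverse. It therefore sends $A(S)$ onto $A(S_0)$, and $A_0(S)$ onto $A_0(S_0)$. So each of (i) and (ii) holds for $S$ exactly when it holds for $S_0$.

Assume (iii). A nonzero matrix ball containing $0$ has the form $LS_0R$ above with $S_0$ an operator ball, so Theorem 4 gives (i). In the rank-one case, $h_G(K)=-K/(1-\operatorname{tr}GK)$. The denominator is real, affine, and nonzero on $S$, so $h_G$ maps segments in $S$ onto segments. Again (i) holds, and (i) implies (ii).

Assume (ii), so that $S$ is convex. Let $\mathcal M$ be its real span. By Lemma 2, we may translate within $\mathcal M$ so that $0$ is a relative interior point.

For small $G$, the map $h_G$ is a diffeomorphism near $S$. The convex set $h_G(S)$ therefore has dimension $\dim\mathcal M$. It contains $0$, and its span contains $Dh_G(0)\mathcal M=\mathcal M$. Thus $h_G(S)\subseteq\mathcal M$. Taking the second-order term of $h_G(tK)$ and rescaling gives

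$$KGK\in\mathcal M\qquad\text{for all }K\in\mathcal M,\ G\in\mathbb F^{p\times m}.$$

As $G$ varies, $KGK$ runs through all matrices whose column and row spaces lie in those of $K$. So $\mathcal M$ is an $\mathbb F$-subspace spanned by matrices of rank one.

If $b_1a_1^*$ and $b_2a_2^*$ are nonzero members of $\mathcal M$, then $b_1a_2^*\in\mathcal M$. This is immediate when the $a_i$ or the $b_i$ are proportional. Otherwise it follows by taking $K=b_1a_1^*+b_2a_2^*$. Hence $\mathcal M=L\,\mathbb F^{m'\times p'}R$, with $L$ injective and $R$ surjective.

If $\mathbb F=\mathbb R$ and $\min(m',p')=1$, then every matrix in $\mathcal M$ has rank at most one. Otherwise, write $S=LS_0R$ and apply Theorem 8 to $S_0$. It shows that $S$ is a matrix ball. ∎

### 3.3 LTI results

To apply Theorem 10 at each frequency, we need stable plants that approach a prescribed complex matrix on a small set of frequencies while remaining admissible everywhere.

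**Lemma 11.** *Let $\Omega$ be a connected open set of complex matrices containing $0$ and $g$. There is a compact set $\Omega_1\subseteq\Omega$ with the following property. For every $\varepsilon>0$ and every $F\subseteq\mathbb T_+$ of positive measure, some $G\in\mathcal H_\infty$ satisfies*

* *$G(\zeta)\in\Omega_1$ almost everywhere on $F$;*
* *$\|G(\zeta)\|<\varepsilon$ almost everywhere on $\mathbb T_+\setminus F$;*
* *$\|G(\zeta)-g\|<\varepsilon$ on a subset of $F$ of positive measure.*

**Proof.** By the Weierstrass approximation theorem, there is a polynomial path $\gamma_0:[0,1]\to\Omega$ from $0$ to $g$. It maps some bounded convex open neighborhood $N\subseteq\mathbb C$ of $[0,1]$ into $\Omega$. Let $\psi$ map the unit disc conformally onto $N$, with $\psi(0)=0$ and $\psi(s)=1$ for some $s\in(0,1)$.

The function $\gamma(z)=\gamma_0(\psi(sz))$ is holomorphic near the closed disc, with $\gamma(0)=0$ and $\gamma(1)=g$. Let $\Omega_1\subseteq\Omega$ be a compact neighborhood of the image of the closed disc under $\gamma$.

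For $0<\delta<1$, take a scalar outer function $\phi$, with complex coefficients, whose modulus is $1$ on $F$ and $\delta$ on the rest of the circle. Multiply it by a unimodular constant so that $1$ lies in the essential range of $\phi|_F$. Define

$$G(z)=\gamma(\phi(z))+\overline{\gamma(\phi(\bar z))},$$

with entrywise conjugation. Then $G\in\mathcal H_\infty$. The second term is $O(\delta)$ on $\mathbb T_+$, and the first is $O(\delta)$ on $\mathbb T_+\setminus F$. All three conditions hold for small $\delta$. ∎

**Theorem 12.** *Suppose $S\subseteq\mathcal H_\infty^{m\times p}$ is bounded and contains $0$. If $h_G(S)$ is convex for every admissible $G\in\mathcal H_\infty^{p\times m}$, then $S(\zeta)$ is a complex matrix ball for almost every $\zeta$. The converse holds provided $S$ contains every $K\in\mathcal H_\infty^{m\times p}$ that satisfies $K(\zeta)\in S(\zeta)$ almost everywhere.*

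**Proof.** Assume the convexity property. Taking $G=0$ shows that $S$ is convex. By (V2), it suffices to show that each $\Sigma$ in the essential range of $S(\cdot)$ on $\mathbb T_+$ is a matrix ball. Such a $\Sigma$ is compact and contains $0$.

Fix $g\in\Omega=A_0(\Sigma)$, and let $\Omega_1$ be as in Lemma 11. Let $F$ be the set of $\zeta\in\mathbb T_+$ at which $S(\zeta)$ is within Hausdorff distance $\varepsilon$ of $\Sigma$. Let $G$ be the plant supplied by the lemma.

For small $\varepsilon$, the matrices $(I-G(\zeta)k)^{-1}$ exist and are uniformly bounded over $k\in S(\zeta)$ and almost all $\zeta$. On $F$, this follows from compactness of $\Omega_1\times\Sigma$. On $\mathbb T_+\setminus F$ it holds because $G$ is small, and on the lower semicircle it holds by symmetry.

For $K\in S$, this bound applies along the whole path $I-tGK$, since $tK\in S$. By continuation, $I-GK$ is invertible in $\mathcal H_\infty$, with the same bound. Thus $G$ is admissible.

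By (V1) and (V3), $h_{G(\zeta)}(S(\zeta))$ is convex almost everywhere. Choose such a $\zeta\in F$ with $\|G(\zeta)-g\|<\varepsilon$. As $\varepsilon\to0$, these convex sets converge to $h_g(\Sigma)$ in the Hausdorff metric, so $h_g(\Sigma)$ is convex. Since $g\in A_0(\Sigma)$ was arbitrary, Theorem 10 with $\mathbb F=\mathbb C$ shows that $\Sigma$ is a matrix ball.

For the converse, let $G$ be admissible and let $Q_t$ be a segment with endpoints in $h_G(S)$. By (V3) and Theorem 10, for almost every $\zeta$ we have $Q_t(\zeta)=h_{G(\zeta)}(k)$ for some $k\in S(\zeta)$. Then

$$(I-G(\zeta)Q_t(\zeta))^{-1}=I-G(\zeta)k,$$

which is uniformly bounded. Continuation from $t=0$ shows that $I-GQ_t$ is invertible in $\mathcal H_\infty$. So $h_G(Q_t)$ is stable and takes values in $S(\zeta)$. By hypothesis it belongs to $S$, and therefore $Q_t\in h_G(S)$. ∎

When a convex constraint is given frequency by frequency and is strictly feasible at zero, the test can be applied directly to the data.

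**Corollary 13.** *Let $\Sigma(\zeta)\subseteq\mathbb C^{m\times p}$ be a measurable, conjugate-symmetric, uniformly bounded family of compact convex sets, all containing a fixed neighborhood of $0$. Let*

$$S=\{K\in\mathcal H_\infty^{m\times p}\mid K(\zeta)\in\Sigma(\zeta)\text{ almost everywhere}\}.$$

*Then $h_G(S)$ is convex for every admissible $G$ if and only if almost every $\Sigma(\zeta)$ is the solution set of one quadratic inequality of the form (1).*

**Proof.** By Theorem 12, it suffices to show that $S(\zeta)=\Sigma(\zeta)$ almost everywhere. Let $(S_0,\Sigma_0)$ lie in the essential range of the pair $(S(\cdot),\Sigma(\cdot))$ on $\mathbb T_+$. Clearly $S_0\subseteq\Sigma_0$.

Fix $g\in\Omega=\operatorname{int}\Sigma_0$. Apply Lemma 11, taking $F$ to be the set where the pair is within $\varepsilon$ of $(S_0,\Sigma_0)$. For small $\varepsilon$, convexity gives $\Omega_1\subseteq\Sigma(\zeta)$ on $F$, so the resulting function belongs to $S$. By (V1), $\operatorname{dist}(g,S_0)\le2\varepsilon$. Hence $g\in S_0$, and $S_0=\Sigma_0$. ∎

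## 4 Examples

#### Peak-to-peak gain

Give $\mathbb R^2$ the maximum norm, and let $S$ be the unit ball of the induced norm. Corollary 9 says that some admissible plant destroys convexity. One such plant, with a suitable signal, is

$$G=\frac12\begin{bmatrix}0&1\\0&-1\end{bmatrix},\qquad x=\frac12\begin{bmatrix}1\\1\end{bmatrix}.$$

By (2), $-h_G(S)x$ consists of the $u$ with $\|u\|_\infty\le\|x+Gu\|_\infty$. It contains $(1,1)$ and $(1,-1)$, but not their midpoint.

#### Frobenius norm

Let $S$ be the Frobenius unit ball in $\mathbb R^{2\times2}$. It lies in the spectral unit ball $\mathcal B$ and contains every rank-one contraction, so $Sy=\mathcal By$. By Theorem 7, $C$ is convex for every admissible plant with a scalar disturbance.

Now take $G=\theta I$ with $0<\theta<1$. The midpoint of the Youla parameters of $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$ corresponds to the controller $I/(2-\theta)$. This lies outside $S$ when $\theta>2-\sqrt2$. So the conditions in Theorems 7 and 8 differ.

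#### Sparsity with a gain limit

Suppose a compact set containing $0$ spans the matrices with a given sparsity pattern. If it satisfies the conditions of Theorem 10, its span is $L\,\mathbb F^{m'\times p'}R$. The pattern must then be a full rectangular block, which is a centralized structure.

Restricting attention to plants under which the pattern is quadratically invariant need not help. Let $S$ be a bounded set of lower triangular $2\times2$ matrices that contains $0$ and some $K$ with $k_{11}k_{22}\ne0$. The lower triangular plant $G=g\,e_2e_1^*$ is admissible for every $g$. The midpoint of $h_G(0)$ and $h_G(K)$ corresponds to

$$\tfrac12K+\tfrac14\,g\,k_{11}k_{22}\,e_2e_1^*,$$

which leaves $S$ when $g$ is large.

#### Two $\mathcal H_\infty$ constraints

For scalar LTI controllers, each of the constraints $\|K-\frac12\|_\infty\le1$ and $\|K+\frac12\|_\infty\le1$ gives a convex set of Youla parameters for all of its admissible plants. Their intersection confines $K(\zeta)$ to a lens, so by Corollary 13 it does not have this property. This is possible because a plant can be admissible for the intersection without being admissible for the individual constraints.

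#### A constraint that couples frequencies

The first part of Theorem 12 determines the shape of the value sets, but these do not determine $S$. Consider the scalar systems

$$S=\Big\{K\in\mathcal H_\infty\ \Big|\ \|K\|_\infty\le1,\ \ \frac1{2\pi}\int_0^{2\pi}\frac{|K(e^{i\omega})|^2}{1-|K(e^{i\omega})|^2}\,d\omega\le1\Big\}.$$

Almost every value set is the closed unit disc. This follows as in Corollary 13, after shrinking $F$ until the integral constraint holds. Hence every admissible $G$ has $|G|\le1$ almost everywhere.

In terms of $Q=h_G(K)$, the integrand is

$$\frac{|Q|^2}{|1-GQ|^2-|Q|^2}.$$

The denominator is concave in $Q$, so the quotient is convex wherever the denominator is positive. Both constraints therefore hold along any segment $Q_t$ with endpoints in $h_G(S)$. Moreover, $|Q_t|\le|1-GQ_t|$ implies $|1-GQ_t|\ge\frac12$, so $h_G(Q_t)$ is stable by continuation.

Thus $h_G(S)$ is convex for every admissible plant. Yet $S$ is a proper subset of the $\mathcal H_\infty$ unit ball and has the same value sets.

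## 5 Conclusion

Among bounded, strongly closed constraints that contain zero and have nonempty interior, on spaces of real dimension at least two, only operator balls give convex sets of Youla parameters for all admissible plants. For compact sets of matrices containing zero, the only further examples are degenerate balls and real convex sets of rank at most one. For stable LTI systems, matrix balls are forced at almost every frequency.

The LTI classification is complete only for constraints imposed frequency by frequency. The last example shows that further convex constraints arise when frequencies are coupled, and we have not classified them. The plants used in our LTI converse lie in $\mathcal H_\infty$ and need not be rational.
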